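# YOUR DENOISER MEASURES LOCAL DIMENSION WITHOUT A MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local intrinsic dimension (LID) of a distribution is the exponent at which the mass of a small ball decays. A recent master theorem reads LID from a generative model trained with Gaussian or non-Gaussian noise, provided that the magnified data converge to a homogeneous tangent measure. If that tangent is a plane, the Jacobian trace of the posterior mean, called Response, is enough. We remove both geometric assumptions. For every probability measure on $\mathbb R^D$, Response averaged over the model's own noise and over logarithmic scales recovers the lower and upper local dimensions at almost every point, with no correction term. For additive noise, the kernel needs only to be locally Lipschitz and to satisfy two moment conditions. The noise law may also vary with the data point and the scale. When the noise has more than two moments, the root-mean-square error on a window of logarithmic length $T$ is $O(T^{-1/2})$, uniformly over data distributions. This rate is sharp for every such additive kernel, and neither average can be omitted. For a learned model, the additional error is controlled by the excess training loss.

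## 1 INTRODUCTION

A distribution $\mu$ on $\mathbb R^D$ has *local intrinsic dimension* $d$ at $x$ if $\mu(B(x,\varepsilon))=\varepsilon^{d+o(1)}$ as $\varepsilon\downarrow0$. On a manifold this counts tangent directions. The definition itself requires no manifold: the exponent may be fractional, vary from point to point, or oscillate between a lower and an upper value.

Generative estimators obtain $d$ from the density $\rho_\varepsilon$ of a noisy observation $X+\varepsilon Z$, where $X\sim\mu$. LIDL and FLIPD use the slope of $\log\rho_\varepsilon(x)$ in $\log\varepsilon$ (Tempczyk et al., 2022; Kamkari et al., 2024), and Leung et al. (2025) justify this slope on smooth manifolds.

Anonymous (2027, Theorem 2.2) extends the criterion to a class of non-Gaussian perturbations called class K. The geometric hypothesis of that theorem, (A1), is that the blow-ups of $\mu$ at $x$, multiplied by $\varepsilon^{-d}$, converge to a nonzero $d$-homogeneous measure. Its conclusion is that $D+\varepsilon\partial_\varepsilon\log\rho_\varepsilon(x)\to d$, and that the Jacobian trace of the posterior mean (*Response*) plus a *correction* has the same limit. The correction vanishes if the tangent measure is flat. This case matters because a flow-matching model with a general source supplies the posterior mean, but not the score that the correction requires.

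These hypotheses are restrictive. Under (A1), the ratio $\mu(B(x,\varepsilon))/\varepsilon^d$ has a positive finite limit. For any non-integer $d$, this happens only on a $\mu$-null set (Marstrand, 1964). We therefore ask: *can local dimension be read from the posterior mean alone when nothing is assumed about the data?*

It can, if Response is evaluated at noisy copies of $x$ and averaged over logarithmic scales. In general the correction does not tend to zero. At noisy queries, however, it has conditional mean zero given the observation. We show that it consequently behaves like a sequence of martingale differences indexed by scale, and cancels in the average.

The paper makes three contributions.

- **A master theorem without geometric assumptions.** Averaged Response recovers lower and upper LID almost everywhere for every data law, with a finite-scale error bound that is uniform over data laws (Theorem 2.3).
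- **A guarantee from the training loss.** The bound passes to a learned model with no hypothesis on the accuracy of its derivatives (Corollary 2.5).
- **Matching limitations.** The rate $T^{-1/2}$ is sharp, a single scale does not suffice, and clean queries can underestimate LID by an arbitrarily large factor even after averaging over scales (Theorem 4.1).

## 2 A Master Theorem for Arbitrary Data

### 2.1 Reading dimension over a window of scales

Let $X\sim\mu$, where $\mu$ is any Borel probability measure on $\mathbb R^D$. Points $x,x'$ always lie in its support. We write $\mathbb E_x$ for expectation given $X=x$ and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Inside such a norm, functions of $x$ are evaluated at $X$.

Index scales by $\varepsilon=e^{-t}$ with $t\ge0$. For a window $I=[s,s+T]$, put

$$\ell_t(x)=-\log\mu(B(x,e^{-t})),\qquad d_I(x)=\frac{\ell_{s+T}(x)-\ell_s(x)}{T}.\tag{1}$$

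Thus $d_I(x)$ is the growth exponent of ball masses across the window. The lower and upper local dimensions $\underline d(x)$ and $\overline d(x)$ are the liminf and limsup of $\ell_T(x)/T$ as $T\to\infty$.

Any perturbation with a transition density $Q_t$ can be written as

$$Y_t=X+e^{-t}Z_t,\qquad Q_t(y\mid x)=e^{Dt}K_{t,x}\big(e^t(y-x)\big),\tag{2}$$

where $K_{t,x}$ is the density of $Z_t$ given $X=x$. The perturbation is *additive* if $K_{t,x}=K$ is fixed. Let $\rho_t$ be the density of $Y_t$, and set

$$b_t(y)=\mathbb E[X\mid Y_t=y],\qquad m_t(y)=\mathbb E[Z_t\mid Y_t=y]=e^t(y-b_t(y)),\qquad R_t(y)=\operatorname{tr}Jb_t(y).$$

Our readouts are

$$\mathcal R_t(x)=\mathbb E_xR_t(Y_t),\qquad \mathcal C_t(x)=\mathbb E_x\big[(b_t(Y_t)-x)^\top\nabla\log\rho_t(Y_t)\big],\qquad \widehat d_I(x)=\frac1T\int_I\mathcal R_t(x)\,dt.\tag{3}$$

Replacing $Y_t$ by $x$ in the first two gives the Response and correction of Anonymous (2027). The estimator $\widehat d_I$ uses only the posterior mean.

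The role of the log density is played by the relative entropy $i_t(x)=\mathrm{KL}(Q_t(\cdot\mid x)\,\|\,\rho_t)$.

**Proposition 2.1** (Decomposition at noisy queries). *For a perturbation in class F, defined below, and each window $I=[s,s+T]$, for $\mu$-almost every $x$,*

$$i_{s+T}(x)-i_s(x)=\int_I\big(\mathcal R_t(x)+\mathcal C_t(x)+\mathcal E_t(x)\big)\,dt.\tag{4}$$

*The remainder satisfies $\|\mathcal E_t\|_p\le C\omega(t)$ for almost every $t$, with $C=C(D,p,M)$. It is zero for additive noise.*

### 2.2 From moments to a class of perturbations

Define the spatial and scale scores of the noise by

$$\psi_t=(\nabla\log K_{t,X})(Z_t),\qquad \eta_t=(\partial_t\log K_{t,X})(Z_t).$$

**Definition 2.2** (Class F). Fix $1<p,q<\infty$ with $1/p+1/q<1$, and fix $M\ge1$ and $0<\kappa\le1$. A perturbation is in class F if $K_{t,x}(z)$ is jointly Borel, is locally Lipschitz in $(t,z)$ for each $x$, and satisfies the following for all $x,x'$.

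- **(F1)** $\mathbb E_x|Z_t|^p\le M^p$ and $\mathbb E_x|\psi_t|^q\le M^q$ for all $t$.
- **(F2)** $\int|K_{t,x}-K_{t,x'}|\,dz\le M(e^t|x-x'|)^\kappa$ for all $t$.
- **(F3)** $\mathbb E_x|\eta_t|^p\le\omega(t)^p$ for almost every $t$, where $\omega\ge0$ does not depend on $x$ and $\int_0^\infty\omega^2\,dt\le M^2$.

For additive noise, (F2) and (F3) are automatic with $\omega=0$, and no condition involves $\mu$. Gaussian, logistic, Laplace and Epanechnikov kernels qualify with arbitrarily large $p$, although the last two are not $C^1$. Student kernels with $\nu>1$ degrees of freedom have bounded scores and qualify for every $p\in(1,\nu)$. Appendix A.3 gives non-additive examples.

### 2.3 The theorem and its consequences

**Theorem 2.3** (Master theorem for arbitrary data). *Let $\mu$ be any Borel probability measure on $\mathbb R^D$, and let the perturbation be in class F. Fix $1<k<p$ and put $\beta=\min\{1/2,\,1-1/k\}$. There is a constant $C=C(D,p,q,\kappa,M,k)$ such that, on every window $I$ of length $T\ge1$,*

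$$\|\widehat d_I-d_I\|_k\le C\,T^{-\beta}.\tag{5}$$

*For $\mu$-almost every $x$, as $T\to\infty$,*

$$\widehat d_{[0,T]}(x)=\frac{\log\mu(B(x,e^{-T}))}{\log e^{-T}}+o\big(T^{-\beta}\log^2T\big).\tag{6}$$

*If the correction is retained, then*

$$\Big\|\widehat d_I+\frac1T\int_I\mathcal C_t\,dt-d_I\Big\|_p\le\frac CT\Big(1+\int_I\omega\,dt\Big).\tag{7}$$

When $p>2$, the choice $k=2$ gives the root-mean-square rate $T^{-1/2}$. The window can be placed anywhere. Hence (5) also applies to data that are low-dimensional only over an intermediate range of scales.

**Corollary 2.4** (Response suffices almost everywhere). *For every $\mu$ and every class-F perturbation, at $\mu$-almost every $x$,*

$$\liminf_{T\to\infty}\widehat d_{[0,T]}(x)=\underline d(x),\qquad\limsup_{T\to\infty}\widehat d_{[0,T]}(x)=\overline d(x).$$

*Outside a null set, the estimator therefore converges exactly where LID exists, and its limit is LID.*

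**Corollary 2.5** (Learned models). *Assume class F with $p>2$ and $q\ge2$. Let $\widetilde m_t(y)$ be a jointly Borel noise predictor, Lipschitz in $y$ for each $t$, with finite excess loss*

$$\mathcal L_I=\frac1T\int_I\Big(\mathbb E|Z_t-\widetilde m_t(Y_t)|^2-\mathbb E|Z_t-m_t(Y_t)|^2\Big)\,dt.$$

*Define $\widetilde d_I$ as in (3), using the reconstruction $y-e^{-t}\widetilde m_t(y)$. Then, for $T\ge1$,*

$$\|\widetilde d_I-d_I\|_2\le CT^{-1/2}+M\sqrt{\mathcal L_I}.\tag{8}$$

Clean-query Response has no such guarantee, since a small regression error does not control a derivative on a Lebesgue-null set (Anonymous, 2027, Appendices I and P). Appendices A–D contain the proofs.

## 3 Explicit Averaged Readouts for Generative Models

To estimate $\widehat d_I(x)$, draw $t$ uniformly from $I$, corrupt $x$ at scale $\varepsilon=e^{-t}$, evaluate the last column of Table 1, and average over draws. The conversions from model outputs to Response are those of Anonymous (2027, Section 3 and Appendices E–G), evaluated here at random queries.

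Table 1: Response at a noisy model state $y$. Dots denote derivatives in model time $\tau$. The second and third rows allow any additive class-F source. For the bridge, $\tau$ is the remaining time and the setting is that of Appendix A.3.

| Model output | Query and scale | Response |
|---|---|---|
| Gaussian diffusion score $s_\tau$ | $y=\alpha x+\sigma Z$, $\ \varepsilon=\sigma/\alpha$ | $D+\sigma^2\operatorname{div}s_\tau(y)$ |
| Affine flow-matching velocity $v_\tau$ | as above, with $\dot\varepsilon\ne0$ | $D-\sigma\dfrac{\alpha\operatorname{div}v_\tau(y)-D\dot\alpha}{\alpha\dot\sigma-\dot\alpha\sigma}$ |
| Rectified-flow velocity $v_\tau$ | $y=\tau x+(1-\tau)Z$, $\ \varepsilon=(1-\tau)/\tau$ | $\tau[D+(1-\tau)\operatorname{div}v_\tau(y)]$ |
| Brownian bridge drift $b^+_\tau$ | $y$ drawn given the endpoint $x$, $\ \varepsilon^2=\gamma\tau(1-\tau)$ | $D+\tau\operatorname{div}b^+_\tau(y)$ |

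If $1/p+1/q\le1/2$, Lemma A.1 gives $\|R_t(Y_t)\|_2\le2M^2$. Using $N$ independent draws then adds at most $2M^2/\sqrt N$ to the $L^2$ error of the exact readout.

The same lemma gives a formula that uses no derivative of the model:

$$\mathcal R_t(x)=D+\mathbb E_x\big[\psi_t^\top m_t(Y_t)\big].\tag{9}$$

For additive noise, $\psi_t$ is the known score of $K$ at the sampled noise, so no second network is needed.

## 4 Sharpness on Cantor Measures

Fix a unit vector $\mathbf v\in\mathbb R^D$ and $0<w\le1/4$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli($w$) digits. For $L\ge2$, let $\mu_L$ be the law of

$$X=\mathbf v\sum_{n\ge1}\xi_ne^{-nL}.$$

Its LID is $H/L$ almost everywhere, where $H=-w\log w-(1-w)\log(1-w)$.

**Theorem 4.1** (Limits of the method).

(a) *The rate is sharp. For every additive class-F kernel with $p>2$ and all sufficiently large $L$, there is $c>0$ such that $\|\widehat d_I-d_I\|_2\ge c|I|^{-1/2}$ for $I=[L/2,\,L/2+NL]$ and all large integers $N$.*

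(b) *The scale average is needed. For every additive class-F kernel, the $\mu_L$-measure of the set where $\lim_{t\to\infty}\mathcal R_t(x)$ exists tends to zero as $L\to\infty$.*

(c) *The noise average is needed. For standard Gaussian noise and $\mu_L$-almost every $x$, every limit point of $T^{-1}\int_0^TR_t(x)\,dt$ equals*

$$\frac{2w(1-w)+o(1)}{L},$$

*where $o(1)\to0$ as $L\to\infty$, uniformly in $x$. Moreover, for large $L$, neither $R_t(x)$ nor the density slope $D-\partial_t\log\rho_t(x)$ converges to $H/L$ at any point of the support.*

(d) *Kernels with jumps must be excluded. For $D=1$ and uniform noise on $[-1,1]$, $\mathcal R_t(x)=0$ for every $t$ and $x$.*

Since $2w(1-w)/H\to0$ as $w\to0$, part (c) shows that scale-averaged Response at clean queries can report an arbitrarily small fraction of the dimension. Parts (a) and (7) together identify the cost of dropping the correction for additive noise: the worst-case error grows from $O(1/T)$ to order $T^{-1/2}$. The proof is in Appendix E.

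## 5 Conclusion

Averaged Response recovers the local dimensions of an arbitrary distribution at almost every point, for Gaussian and non-Gaussian noise. It needs no tangent measure and no score model, and its model error is bounded by the training loss.

The result has limits. It says nothing about a prescribed null set, such as the boundary of a manifold, where the pointwise theorem of Anonymous (2027) remains the appropriate tool. Classes F and K are not nested, and class F excludes Cauchy noise. The constant in (5) depends on $D$, and we do not claim that the rate is sharp when $p\le2$.

## 6 Related Work

The closest result is the master theorem of Anonymous (2027). We take from that paper the split into Response and correction and the covariance formula for Response. Brosse & Dalalyan (2026) give Gaussian expansions on manifolds with corners, and Seo et al. (2026) study statistical rates for FLIPD on regular manifolds. Yeats et al. (2025) already average over noisy copies of a query, relating Gaussian score-matching losses to manifold dimension. Averaging the density slope over scales gives the LIDL secant (Tempczyk et al., 2022), which requires the density or its derivatives. Response alone does not telescope in this way.

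After averaging over $X$, the correction $\mathcal C_t$ disappears. For additive noise, (4) then becomes the non-Gaussian de Bruijn identity of Guo et al. (2005) and Park et al. (2012, Theorem 6). Guionnet & Shlyakhtenko (2007) show that the growth rate of smoothed entropy is independent of the kernel, and express it through mean logarithmic ball masses. Wu & Verdú (2011) relate mean reconstruction error to information dimension and show that it oscillates for the Cantor distribution; see also Raju & Zhang (2026). These results assign one number to the whole distribution.

For Gaussian noise, $\mathcal R_t+\mathcal C_t$ is the normalized denoising loss at $x$, and (4) is the pointwise identity of Kong et al. (2023). Venkat & Weissman (2012) give related pathwise identities. Our main new step is the cancellation of the correction at individual data points (Lemma C.1), for noise with no Markov or semigroup structure.

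Corollary 2.4 is modelled on local entropy averages, which recover lower and upper local dimension from entropies of dyadic cubes (Llorente & Nicolau, 2004; Hochman & Shmerkin, 2012; Sahlsten et al., 2013, Proposition 1.1). There, nested partitions supply an exact martingale. We obtain an approximate one by using randomly shifted grids, a device of Nazarov et al. (2003) that Sahlsten et al. also use. Formula (9) is integration by parts in the manner of Stein (1981).

---

# Theoretical Derivations

Throughout, $1/r=1/p+1/q$, so $r>1$. The constants $C<\infty$ and $\theta>0$ may change from line to line. They depend only on $D$, the class-F parameters and the exponent of the norm being estimated. Conditional means are set to zero where $\rho_t=0$.

A *posterior copy* $X'$ is drawn from the law of $X$ given $Y_t$, conditionally independently of $X$. Since $e^t(Y_t-X')$ has the law of $Z_t$,

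$$\|e^t(X-X')\|_p\le2M.\tag{10}$$

## A Consequences of the Noise Assumptions

### A.1 Posterior identities

Put

$$a_t(y)=\mathbb E[\psi_t\mid Y_t=y],\qquad U_t=(Z_t-m_t(Y_t))^\top a_t(Y_t).$$

**Lemma A.1.** *Fix $t$. The partial derivatives of $b_t$ exist Lebesgue-almost everywhere on $\{\rho_t>0\}$, and*

$$R_t(y)=-\mathbb E\big[(Z_t-m_t(y))^\top\psi_t\mid Y_t=y\big],\qquad\mathcal C_t(x)=\mathbb E_xU_t,\qquad\mathbb E[U_t\mid Y_t]=0.\tag{11}$$

*Both $\|R_t(Y_t)\|_r$ and $\|U_t\|_r$ are at most $2M^2$. Formula (9) holds for $\mu$-almost every $x$, and $\|\mathcal R_t\|_p\le D+M^2$.*

*Proof.* The derivatives of a nonnegative locally Lipschitz function vanish almost everywhere on its zero set. So (F1) gives $\int|\nabla K_{t,x}|\le M$ and $\int|z||\nabla K_{t,x}|\le M^2$.

By Fubini's theorem, the mixtures $\rho_t$ and

$$n_t(y)=\int e^t(y-u)Q_t(y\mid u)\,\mu(du)=\rho_t(y)m_t(y)$$

are absolutely continuous on almost every coordinate line, and may be differentiated under the integral. This gives

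$$\nabla\rho_t=e^t\rho_ta_t,\qquad Jn_t=e^t\rho_t\big(I_D+\mathbb E[Z_t\psi_t^\top\mid Y_t=\cdot\,]\big).$$

The quotient rule applied to $b_t(y)=y-e^{-t}n_t(y)/\rho_t(y)$ proves the first identity in (11). The other two follow from $b_t(Y_t)-X=e^{-t}(Z_t-m_t(Y_t))$. The $L^r$ bounds follow from the Hölder and Jensen inequalities.

For (9), write $Q=Q_t(\cdot\mid x)$ and consider the field $Qn_t/(\rho_t+\delta)$ with $\delta>0$. It is locally absolutely continuous on almost every coordinate line and is bounded by $Q|m_t|$. Its partial derivatives are bounded, uniformly in $\delta$, by

$$|\nabla Q||m_t|+e^tQ\big(1+\mathbb E[|Z_t||\psi_t|\mid Y_t=\cdot\,]+|m_t||a_t|\big).$$

Both bounds are integrable against $dy\,\mu(dx)$. For almost every $x$, the divergence of the field therefore integrates to zero. For almost every $x$ we also have $\rho_t>0$ almost everywhere on $\{Q>0\}$. Letting $\delta\downarrow0$ gives

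$$\int(\nabla Q^\top m_t+Q\operatorname{div}m_t)\,dy=0,$$

which is (9). Finally, Hölder's inequality gives $|\mathcal R_t(x)|\le D+M(\mathbb E_x|m_t(Y_t)|^p)^{1/p}$, and $\|m_t(Y_t)\|_p\le M$. ∎

### A.2 Information and ball masses

Let $\iota_t=\log\big(Q_t(Y_t\mid X)/\rho_t(Y_t)\big)$, so that $i_t(x)=\mathbb E_x\iota_t$.

**Lemma A.2.** *For every $1\le k<\infty$, uniformly in $t$ and $\mu$,*

$$\|i_t-\ell_t\|_k\le\|\iota_t-\ell_t(X)\|_k\le C,\qquad\|\ell_{t+1}-\ell_t\|_k\le C.$$

*Proof.* Rescale space so that $e^{-t}=1$, drop the index $t$, and put $g(x)=\mu(B(x,1))$. For $N\ge1$, a ball of radius $N$ is covered by at most $(5N)^D$ balls of radius $1/2$. On each covering ball $B'$ we have $g\ge\mu(B')$. Hence, for every $y$,

$$\int_{B(y,N)}\frac{\mu(dx)}{g(x)}\le(5N)^D.\tag{12}$$

Integrating (12) against $\mu(dy)$ with $N=e$ gives $\mathbb E[\mu(B(X,e))/g(X)]\le(5e)^D$. This holds for every probability measure, and so at every scale. Thus $\mathbb Ee^{\ell_{t+1}-\ell_t}\le(5e)^D$. Since $\ell_{t+1}\ge\ell_t$, the last claim follows.

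Now let $V=\iota-\ell(X)=\log\big(Q(Y\mid X)g(X)/\rho(Y)\big)$. Fix $u>0$ and take $N=e^{u/(4D)}$, so that $\mathbb P(|Z|>N)\le M/N$. By (12),

$$\mathbb P(V<-u,\ |Z|\le N)\le e^{-u}\int\rho(y)\int_{B(y,N)}\frac{\mu(dx)}{g(x)}\,dy\le e^{-u}(5N)^D.$$

If $V>u$ and $|Z|\le N$, then either $\rho(Y)<e^{-u/2}\mu(B(Y,2N))$ or $Q(Y\mid X)>e^{u/2}$. The first event has probability at most

$$e^{-u/2}\int\mu(B(y,2N))\,dy\le e^{-u/2}(4N)^D.$$

For the second, apply Hölder's inequality and the Sobolev inequality $\|K\|_{L^{D/(D-1)}}\le\|\nabla K\|_{L^1}$ to each $K=K_{t,x}$. They give $\int K^{1+1/D}\le M$, so the second event has probability at most $Me^{-u/(2D)}$.

Altogether $\mathbb P(|V|>u)\le Ce^{-u/(4D)}$, which bounds every moment of $V$. The remaining inequality is Jensen's. ∎

### A.3 Non-additive examples

Let $Z_t=G+g(t)W$, where $G$ is standard Gaussian and independent of $(X,W)$. Suppose that $W$ is bounded and that its law given $X=x$ is Lipschitz in $x$ for the Wasserstein-1 distance. Suppose also that $g$ is bounded and $C^1$, with $g'\in L^2$.

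Differentiating the Gaussian mixture $K_{t,x}$ gives

$$\psi_t=-\mathbb E[G\mid X,Z_t],\qquad\eta_t=g'(t)\,\mathbb E[W^\top G\mid X,Z_t].$$

So (F1) and (F3) hold for all $p,q$. Translating the Gaussian density by a vector $v$ changes it by at most $|v|$ in $L^1$, which gives (F2) with $\kappa=1$.

This covers a Brownian Schrödinger bridge of duration one and diffusivity $\gamma$, with compactly supported endpoints $X_0$ and $X$ and a factorized coupling. The law of $X_0$ given $X=x$ is then proportional to $e^{-|x-x_0|^2/(2\gamma)}F(dx_0)$ for a fixed finite measure $F$, and is Lipschitz in $x$. At remaining time $\tau\le1/4$, the state is

$$X+\tau(X_0-X)+\varepsilon G,\qquad\varepsilon^2=\gamma\tau(1-\tau).$$

Choose the unit of length so that $\tau=1/4$ corresponds to $t=0$. Take $W=X_0-X$ and $g=\tau/\varepsilon$. Both $g$ and $g'$ are $O(e^{-t})$.

## B Proof of the Decomposition

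We differentiate in scale with the noise coordinate $z$ held fixed, and regularize the logarithm because the densities may vanish.

**Differentiating the density.** Fix $x$, and put $A_t(z)=K_{t,x}(z)$ and

$$P_t(z)=e^{-Dt}\rho_t(x+e^{-t}z)=\int K_{t,u}(z')\,\mu(du),\qquad z'=z+e^t(x-u).$$

Then $i_t(x)=\int A_t\log(A_t/P_t)\,dz$.

For each $u$, the integrand defining $P_t$ is locally Lipschitz in $(t,z)$. Its $t$-derivative is, almost everywhere,

$$(\partial_tK_{t,u})(z')+(z'-z)^\top\nabla K_{t,u}(z').$$

The integral of its absolute value over $|z|\le N$ is at most $\omega(t)+M^2+NM$. By Fubini's theorem, $t\mapsto P_t(z)$ is absolutely continuous on $I$ for almost every $z$, and its derivative $\dot P_t$ is the $\mu$-integral of this expression. Where $P_t>0$, put $y=x+e^{-t}z$. Then (11) gives

$$\frac{\dot P_t}{P_t}=\mathbb E[\eta_t\mid Y_t=y]-R_t(y)-(z-m_t(y))^\top a_t(y).\tag{13}$$

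**Regularizing the logarithm.** For $0<\delta<1$ and $A,P\ge0$ not both zero, define

$$\Lambda_\delta=\log\frac{A+\delta P}{P+\delta A},\qquad\chi_\delta=\frac{(1-\delta^2)AP}{(A+\delta P)(P+\delta A)}.$$

For $A,P>0$ we have $|\Lambda_\delta|\le|\log(A/P)|$ and $0\le\chi_\delta\le1$. As $\delta\downarrow0$, these functions tend to $\log(A/P)$ and $1$.

The function $A\Lambda_\delta$ is homogeneous of degree one and smooth on the closed quadrant away from the origin. Extended by zero at the origin, it is therefore Lipschitz. Its partial derivatives in $A$ and $P$ are $\Lambda_\delta+\chi_\delta$ and $-A\chi_\delta/P$. Its composition with $(A_t,P_t)$ is thus absolutely continuous in $t$, with

$$\frac d{dt}(A_t\Lambda_\delta)=A_t\Big[\eta_t\Lambda_\delta+\chi_\delta\Big(\eta_t-\frac{\dot P_t}{P_t}\Big)\Big]$$

where $A_t,P_t>0$. The composition vanishes on $\{A_t=0\}$, so its derivative is zero almost everywhere there. For almost every $x$, the remaining set $\{A_t>0=P_t\}$ is null in $(t,z)$.

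**Passing to the limit.** Integrate over $t\in I$ and $z$. The bracket is dominated by $|\eta_t||\iota_t|+|\eta_t|+|\dot P_t/P_t|$, and

$$|\iota_t|\le|\iota_t-\ell_t(x)|+\ell_{s+T}(x).$$

By (F3), (13) and Lemmas A.1–A.2, the dominating function is integrable against $A_t\,dz\,dt$ for almost every $x$. The endpoint terms are dominated by $|\iota_s|$ and $|\iota_{s+T}|$. Letting $\delta\downarrow0$ gives

$$i_{s+T}(x)-i_s(x)=\int_I\mathbb E_x\Big[\eta_t\iota_t+\eta_t-\mathbb E[\eta_t\mid Y_t]+R_t(Y_t)+U_t\Big]\,dt.$$

Since $\int K_{t,x}\,dz=1$, we have $\mathbb E_x\eta_t=0$ for almost every $t$. So (4) holds with

$$\mathcal E_t(x)=\mathbb E_x\big[\eta_t(\iota_t-\ell_t(x))-\mathbb E[\eta_t\mid Y_t]\big].$$

With $p'=p/(p-1)$, the first term is at most $\omega(t)(\mathbb E_x|\iota_t-\ell_t(x)|^{p'})^{1/p'}$ in absolute value. Its $L^p$ norm is at most $C\omega(t)$, by Lemma A.2 with exponent $\max\{p,p'\}$. The second term has $L^p$ norm at most $\omega(t)$. This proves Proposition 2.1. ∎

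## C Proof of the Master Theorem

Write $\Gamma_I=\int_I\mathcal C_t\,dt$. Proposition 2.1 gives

$$T(\widehat d_I-d_I)+\Gamma_I=(i_{s+T}-\ell_{s+T})-(i_s-\ell_s)-\int_I\mathcal E_t\,dt.\tag{14}$$

By Lemma A.2, the right side has $L^p$ norm at most $C(1+\int_I\omega)$. This proves (7). It remains to bound $\Gamma_I$.

### C.1 Localizing the correction in scale

Let $\Theta$ be uniform on $[0,1)^D$ and independent of everything else. For $j\ge0$, let $\mathbb E^j$ denote conditional expectation given

$$\mathcal G_j=\sigma\big(\Theta,\lfloor2^j(X+\Theta)\rfloor\big),$$

where the floor is taken in each coordinate. These $\sigma$-algebras increase to $\sigma(\Theta,X)$. Put $\Delta_0=\mathbb E^0$, $\Delta_j=\mathbb E^j-\mathbb E^{j-1}$ and $t_j=j\log2$.

**Lemma C.1.** *For $1<k<p$, every bounded interval $I\subset[0,\infty)$ and every $j\ge0$,*

$$\|\Delta_j\Gamma_I\|_k\le Ce^{-\theta\operatorname{dist}(t_j,I)}.$$

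*Proof.* **Cubes larger than the noise.** Let $\phi(\Theta,X)$ be the sign of $\mathbb E^j\mathcal C_t(X)$, and let $X'$ be a posterior copy. By (11), $\mathbb E[U_t\mid Y_t,X',\Theta]=0$. Therefore

$$\|\mathbb E^j\mathcal C_t\|_1=\mathbb E[\phi(\Theta,X)U_t]=\mathbb E\big[(\phi(\Theta,X)-\phi(\Theta,X'))U_t\big].$$

The difference vanishes unless the shifted grid of side $2^{-j}$ separates $X$ from $X'$. Given these two points, that event has probability at most $\sqrt D\,2^j|X-X'|$. By (10), its total probability is at most $Ce^{t_j-t}$. Hölder's inequality and $\|U_t\|_r\le2M^2$ give

$$\|\mathbb E^j\mathcal C_t\|_1\le Ce^{-(1-1/r)(t-t_j)}.\tag{15}$$

**Cubes smaller than the noise.** For two points $x,x'$, put $h=e^t|x-x'|$, $Q=Q_t(\cdot\mid x)$ and $Q'=Q_t(\cdot\mid x')$. Condition (F2) and the bound $\int|\nabla K_{t,x'}|\le M$ give $\int|Q-Q'|\le M(h^\kappa+h)$.

Let $u(y)=(e^t(y-x)-m_t(y))^\top a_t(y)$, and define $u'$ in the same way with $x'$. Then $\mathcal C_t(x)=\int uQ$, $|u-u'|\le h|a_t|$, and

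$$uQ-u'Q'=(u-u')\min(Q,Q')+u(Q-Q')_+-u'(Q'-Q)_+.$$

Integrating and applying Hölder's inequality to the last two terms gives

$$|\mathcal C_t(x)-\mathcal C_t(x')|\le h\,\mathbb E_x|a_t(Y_t)|+C(h^\kappa+h)^{1-1/r}\Big[(\mathbb E_x|U_t|^r)^{1/r}+(\mathbb E_{x'}|U_t|^r)^{1/r}\Big].$$

Apply this to $X$ and a conditionally independent copy $X''$ given $\mathcal G_j$. Both have law $\mu$, and $|X-X''|\le\sqrt D\,2^{-j}$. For $t_j\ge t-\log2$ we obtain

$$\|\mathcal C_t-\mathbb E^j\mathcal C_t\|_1\le\mathbb E|\mathcal C_t(X)-\mathcal C_t(X'')|\le Ce^{-\kappa(1-1/r)(t_j-t)}.\tag{16}$$

Use (15) when $t_j\le t$ and (16) when $t_j>t$, at levels $j$ and (if $j\ge1$) $j-1$. This yields

$$\|\Delta_j\mathcal C_t\|_1\le Ce^{-\theta|t-t_j|}.$$

**Higher moments.** Let $J=[t,t']$ have length at most one. By Proposition 2.1,

$$\Gamma_J=i_{t'}-i_t-\int_J(\mathcal R_u+\mathcal E_u)\,du.$$

Lemmas A.1–A.2, the monotonicity of $\ell_t$ in $t$, and $\int_J\omega\le M$ give

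$$\|\Gamma_J\|_p\le C.\tag{17}$$

Thus $\Delta_j\Gamma_J$ is bounded in $L^p$ and exponentially small in $L^1$. Interpolation gives $\|\Delta_j\Gamma_J\|_k\le Ce^{-\theta\operatorname{dist}(t_j,J)}$. Cut $I$ into unit intervals and at most one shorter interval, and sum the resulting geometric series. ∎

### C.2 The finite-window bound

We use the square-function inequality of Burkholder (1966). For $1<k<\infty$, if $f\in L^k$ is the limit of a martingale with differences $\Delta_jf$, then

$$\|f\|_k\le C_k\Big\|\Big(\sum_j|\Delta_jf|^2\Big)^{1/2}\Big\|_k.$$

Let $k_*=\min\{k,2\}$, so that $1/k_*=1-\beta$. The norm on the right is at most $(\sum_j\|\Delta_jf\|_k^{k_*})^{1/k_*}$. For $k\ge2$ this is Minkowski's inequality in $L^{k/2}$, and for $k\le2$ it follows from the inclusion $\ell^k\subset\ell^2$. Lemma C.1 now gives, for $T\ge1$,

$$\|\Gamma_I\|_k\le CT^{1-\beta}.$$

Since $\int_I\omega\le M\sqrt T\le MT^{1-\beta}$, identity (14) proves (5).

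### C.3 Almost-everywhere convergence

We use the classical Rademacher–Menshov chaining argument. The error $E_J=|J|(\widehat d_J-d_J)$ is additive over adjacent windows.

Fix $n\ge1$ and $0\le j\le n$. The interval $[0,2^n]$ contains $2^{n-j}$ dyadic intervals $J$ of length $2^j$. By (5) and $1-\beta\ge1/k$, the maximum of $|E_J|$ over them has $L^k$ norm at most

$$C2^{(n-j)/k}2^{j(1-\beta)}\le C2^{n(1-\beta)}.$$

Every interval $[0,T]\subset[0,2^n]$ is a union of at most one dyadic interval of each such length and a remainder shorter than one. The remainder contributes at most

$$\max_{0\le N<2^n}\Big(\int_N^{N+1}|\mathcal R_t|\,dt+\ell_{N+1}-\ell_N\Big).$$

By Lemmas A.1–A.2, this has $L^k$ norm at most $C2^{n/k}$. Hence $S_n=\sup_{T\le2^n}|E_{[0,T]}|$ satisfies $\|S_n\|_k\le Cn2^{n(1-\beta)}$. Since $k>1$,

$$\sum_n\mathbb E\Big(\frac{S_n}{n^22^{n(1-\beta)}}\Big)^k<\infty.$$

So $S_n=o(n^22^{n(1-\beta)})$ almost surely. As $\ell_0(x)<\infty$, this proves (6) and completes the proof of Theorem 2.3. Taking lower and upper limits in (6) gives Corollary 2.4. ∎

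## D Passing to Learned Models

Because $\widetilde m_t$ is Lipschitz, (F1) shows that $Q_t(\cdot\mid x)\widetilde m_t$ and its derivatives are integrable. Integration by parts gives (9) for the learned readout $\widetilde{\mathcal R}_t$, with $\widetilde m_t$ in place of $m_t$. Since $q\ge2$, the Cauchy–Schwarz inequality gives

$$|\widetilde{\mathcal R}_t(x)-\mathcal R_t(x)|^2\le M^2\,\mathbb E_x|\widetilde m_t(Y_t)-m_t(Y_t)|^2.$$

By orthogonality of conditional expectation, $\mathbb E|\widetilde m_t(Y_t)-m_t(Y_t)|^2$ is the integrand of $\mathcal L_I$. Averaging over $x$ and $t$ gives $\|\widetilde d_I-\widehat d_I\|_2^2\le M^2\mathcal L_I$. Together with (5) for $k=2$, this proves Corollary 2.5. ∎

## E Proofs for the Cantor Measures

Put $\lambda=e^{-L}$ and $I_n=[nL-L/2,\,nL+L/2]$ for $n\ge1$. If the digits of $x$ and $x'$ first differ at position $n$, then

$$\tfrac12\lambda^n\le(1-2\lambda)\lambda^n\le|x-x'|\le(1+2\lambda)\lambda^n\le2\lambda^n.\tag{18}$$

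Hence $B(x,\lambda^{n+1/2})$ contains exactly the support points that share the first $n$ digits of $x$. The strong law of large numbers and the monotonicity of $\ell_t$ give LID $H/L$ almost everywhere.

### E.1 Scales between digits: part (b)

Let $q'=q/(q-1)$, so $q'<p$. Put $u=\operatorname{dist}(t,L\mathbb Z)$ and $W=e^t|X-X'|$ for a posterior copy $X'$. By (18), either $W\le2e^{-u}$ or $W\ge e^u/2$. Jensen's inequality and (10) give

$$\|Z-m_t(Y_t)\|_{q'}\le\|W\|_{q'}\le2e^{-u}+Ce^{-u(p/q'-1)}.$$

By (11) and Hölder's inequality,

$$\|\mathcal R_t\|_1+\|\mathcal C_t\|_1\le Ce^{-\theta\operatorname{dist}(t,L\mathbb Z)}.\tag{19}$$

Fatou's lemma now gives $\mathbb E\liminf_n|\mathcal R_{(n+1/2)L}(X)|\le Ce^{-\theta L/2}$. By Corollary 2.4, the limit of $\mathcal R_t(x)$ equals $H/L$ almost everywhere on the set where it exists. That set therefore has measure at most $CLe^{-\theta L/2}/H$, which proves (b).

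### E.2 The lower bound: part (a)

We show that, for large $L$, the correction integrated over $I_n$ is close to a nonconstant function of the digit $\xi_n$.

**Reduction to two points.** Fix $s\in\mathbb R$, and put $h=e^s$ and $t=nL+s$. Define

$$Y^0=h\xi_n\mathbf v+Z,\qquad U^0=(Z-\mathbb E[Z\mid Y^0])^\top\mathbb E[\psi\mid Y^0],\qquad c_s(i)=\mathbb E[U^0\mid\xi_n=i],$$

where $\psi=\nabla\log K(Z)$. We claim that

$$\sup_n\|\mathcal C_{nL+s}-c_s(\xi_n)\|_1\longrightarrow0\qquad(L\to\infty).\tag{20}$$

Let $X_-=\mathbf v\sum_{j<n}\xi_j\lambda^j$. Then $e^t(Y_t-X_-)=Y^0+V$, where $V$ depends only on later digits and $|V|\le2h\lambda$. Distinct values of $e^tX_-$ are at least $h/(2\lambda)$ apart. Nearest-point decoding therefore recovers $X_-$ from $Y_t$ with probability tending to one, uniformly in $n$.

Let $f$ be bounded and continuous. By independence,

$$\mathbb E[f(Z)\mid Y_t,X_-]=\mathbb E[f(Z)\mid Y^0+V].$$

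Outside the decoding error, this variable equals a function of $Y_t$ bounded by $\sup|f|$. It is therefore within $o(1)$ in $L^1$ of its conditional expectation $\mathbb E[f(Z)\mid Y_t]$.

Next, $\mathbb E[f(Z)\mid Y^0=y]=F(y)/P(y)$, where $P$ is the density of $Y^0$ and both $F$ and $P$ are continuous. Adding $V$ convolves $F$ and $P$ with the law of $V$. Since $|V|\le2h\lambda\to0$ and $P(Y^0)>0$ almost surely, bounded convergence gives

$$\sup_n\big\|\mathbb E[f(Z)\mid Y_t]-\mathbb E[f(Z)\mid Y^0]\big\|_1\to0.$$

By approximation, this holds whenever $f(Z)$ is integrable. Applying it to the coordinates of $Z$ and $\psi$ shows that $U_t-U^0\to0$ in probability, uniformly in $n$. These differences are bounded in $L^r$, so they tend to zero in $L^1$. Conditioning on $X$ proves (20).

**The two-point integral.** Fix $i\in\{0,1\}$, and let $\pi=\mathbb P(\xi_n=i)$, $\bar\pi=1-\pi$ and $\mathbf u=(1-2i)\mathbf v$. Put $A=\pi K(z)$ and $B=\bar\pi K(z-h\mathbf u)$, and let a prime on these denote differentiation along $\mathbf u$. Bayes' formula gives

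$$c_s(i)=\frac h\pi\int\frac{AB(A'+B')}{(A+B)^2}\,dz.$$

Since $\int\min(A,B)\,dz\le2\mathbb P(|Z|\ge h/2)$, Hölder's inequality gives

$$\int\frac{AB(|A'|+|B'|)}{(A+B)^2}\,dz\le C\min\{1,h^{-p/q'}\}.$$

This is integrable in $h$, so Fubini's theorem applies to $\int c_s(i)\,ds$, with $h\,ds=dh$.

On almost every line parallel to $\mathbf u$, the restriction $g$ of $K$ is absolutely continuous and vanishes at infinity. Let $z_1>z_2$ be the coordinates of $z$ and $z-h\mathbf u$ on that line, so that $A=\pi g(z_1)$ and $B=\bar\pi g(z_2)$. An antiderivative of $A/(A+B)^2$ in $A$ is $\log(A+B)+B/(A+B)$, and symmetrically in $B$. Therefore

$$\int_{z_2}^\infty\frac{ABA'}{(A+B)^2}\,dz_1=\bar\pi g(z_2)(\log\bar\pi+\pi),\qquad\int_{-\infty}^{z_1}\frac{ABB'}{(A+B)^2}\,dz_2=-\pi g(z_1)(\log\pi+\bar\pi).$$

Integrating the remaining variables and using $\int K=1$ gives a value that does not depend on the kernel:

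$$\bar c(i):=\int_{\mathbb R}c_s(i)\,ds=\frac{\bar\pi\log\bar\pi-\pi\log\pi}{\pi}.$$

We have $\mathbb E\bar c(\xi_n)=0$. Also $\sigma^2:=\mathbb E\bar c(\xi_n)^2>0$, because $-(1-w)\log(1-w)\le w<-w\log w$.

**Summing over digits.** By (19), (20) and dominated convergence,

$$\sup_n\|\Gamma_{I_n}-\bar c(\xi_n)\|_1\to0\qquad(L\to\infty).$$

Fix $2<k<p$. Interpolating between (17) and (19) on the unit pieces of $I_n$ and summing gives $\|\Gamma_{I_n}\|_k\le C$, uniformly in $L$ and $n$. The convergence therefore holds in $L^2$. Uniformly in $n$,

$$\mathbb E\Gamma_{I_n}^2=\sigma^2+o(1),\qquad\mathbb E\Gamma_{I_n}\Gamma_{I_{n+1}}=o(1).$$

For $l\ge2$, the intervals $I_n$ and $I_{n+l}$ are $(l-1)L$ apart. Orthogonality of martingale differences and Lemma C.1 give

$$|\mathbb E\Gamma_{I_n}\Gamma_{I_{n+l}}|\le\sum_j\|\Delta_j\Gamma_{I_n}\|_2\|\Delta_j\Gamma_{I_{n+l}}\|_2\le CLe^{-\theta(l-1)L}.$$

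The sum of these bounds over $l\ge2$ tends to zero as $L\to\infty$. For large $L$ and $I=I_1\cup\dots\cup I_N$, it follows that $\|\Gamma_I\|_2^2\ge N\sigma^2/2$ for every $N$. By (14),

$$NL\,\|\widehat d_I-d_I\|_2\ge\sigma\sqrt{N/2}-C,$$

which proves (a).

### E.3 Clean queries: part (c)

For Gaussian noise, $R_t(x)$ is the variance of $V=e^t(X-x)^\top\mathbf v$ given $Y_t=x$, and the density slope is its second moment. The posterior is the prior reweighted by $e^{-V^2/2}$.

Write $t=nL+s$ with $|s|\le L/2$, and $h=e^s$. Let $\pi$ be the probability of the $n$th digit of $x$, and $\bar\pi=1-\pi$. Divide all prior masses by the probability of the first $n-1$ digits of $x$. By (18), the support splits into three groups.

- Points sharing the first $n$ digits of $x$ have mass $\pi$ and $|V|\le2h\lambda\le2\sqrt\lambda$.
- Points first differing at digit $n$ have mass $\bar\pi$. On them $V$ has constant sign and $\big||V|-h\big|\le2h\lambda$.
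- Points first differing at digit $n-j$, for $j\ge1$, have mass at most $w^{-j}$ and $|V|\ge\lambda^{1/2-j}/2$.

The third group contributes at most

$$C\sum_{j\ge1}w^{-j}\exp(-\lambda^{1-2j}/16)\le C_w\lambda$$

to the integral of $(1+V^2)e^{-V^2/2}$, where $C_w$ depends only on $w$. The first group makes the normalizing constant at least $w/2$. Therefore

$$0\le R_t(x)\le\mathbb E[V^2\mid Y_t=x]\le C_w\big(\lambda+h^2e^{-h^2/8}\big).\tag{21}$$

At $s=L/2$ this is at most $C_we^{-L}$, which is below $H/(2L)$ for large $L$. This proves the last assertion of (c).

For fixed $s$ and $L\to\infty$, the same splitting gives, uniformly in $x$ and $n$,

$$R_{nL+s}(x)\longrightarrow h^2\frac{\pi\bar\pi e^{-h^2/2}}{(\pi+\bar\pi e^{-h^2/2})^2}.$$

Since $\lambda\le e^{-2|s|}$, bound (21) supplies an integrable majorant independent of $L$. Substituting $u=h^2/2$ gives, again uniformly,

$$\int_{I_n}R_t(x)\,dt=\int_0^\infty\frac{\pi\bar\pi e^{-u}}{(\pi+\bar\pi e^{-u})^2}\,du+o(1)=\bar\pi+o(1).$$

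By the strong law of large numbers, the average of $\bar\pi$ over the digits of $x$ tends to $2w(1-w)$ almost surely. Since $R_t\ge0$, the conclusion extends from the endpoints of the intervals $I_n$ to all $T$. This proves (c).

### E.4 Uniform noise: part (d)

Here $b_t(y)$ is the mean of $\mu_L$ restricted to $[y-e^{-t},\,y+e^{-t}]$. This interval has positive mass whenever $|y-x|<e^{-t}$. The mean is locally constant in $y$ whenever both endpoints lie outside the support. The support is closed and Lebesgue-null, so $b_t'(Y_t)=0$ almost surely given $X=x$. This proves (d) and completes the proof of Theorem 4.1. ∎
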